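# Gradient Explosion in BN–ReLU Networks Survives Low-Rank Training, Unless the Correlated Share of the Activations Reaches 2/(π+2)

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with batch normalization and ReLU have exploding gradients at initialization. Paik and Choi proposed that training removes the explosion by correlating the activations. We prove that such correlation is necessary in wide networks, and we determine how much is needed. The result holds simultaneously for all bounded, approximately low-rank updates of a Gaussian initialization, however they were computed. If the leading principal components carry a share of at most $\kappa<2/(\pi+2)\approx0.389$ of an input's activations in each layer, then its gradient grows exponentially with depth, outside a small set of inputs. As $\kappa\to0$, the guaranteed rate tends to the initial rate $\pi/(\pi-1)$. The threshold is sharp: above it, we construct low-rank updates that give a stable gradient flow.

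## 1 Introduction

Depth is useful only if gradients can pass through it. At initialization, each layer with batch normalization (BN) [8] and ReLU multiplies the squared norm of the gradient by about $\pi/(\pi-1)$ [10, 12, 13, 20].

These networks are nevertheless trained successfully. Paik and Choi [12] observed that the explosion fades early in training. They compared several possible causes and singled out the growing correlation between activations, on the basis of measurements and a calculation with fresh random weights.

However, correlation does not help when the weights are fresh (Proposition 2.1). The explanation must therefore concern trained weights, which depend on the activations, the gradients and each other. The usual theory of signal propagation assumes that this dependence is absent.

In this paper, we allow the dependence to be arbitrary. An adversary sees the data and the initial weights, and then chooses the BN parameters, the readout and an approximately low-rank update of every layer. We bound the resulting gradient from below using only the share of each activation vector that lies in the leading principal subspace. The bound is exponential when this share stays below $2/(\pi+2)$, and no larger constant has this property.

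## 2 How Gradient Explosion Survives Training

We first show that correlation by itself cannot explain the observations.

**Proposition 2.1.** *Let $x\in\mathbb R^d$ have nondegenerate centered Gaussian marginals and any joint law. Apply ReLU, an independent matrix of i.i.d. centered Gaussian weights, and standardization. Holding the statistics fixed, backpropagate an independent gradient $g'$ with centered, uncorrelated entries to a gradient $g$ at $x$. Then*

$$\mathbb E_w\left[\frac{\sum_i\operatorname{Var}(x_i)\operatorname{Var}(g_i)}{\sum_j\operatorname{Var}(g'_j)}\right]\ge\frac{\pi}{\pi-1}.$$

*Proof.* See Appendix A.1.

Theorem 2.8 of [12] gives the limit $\pi/(\pi+1)$ for perfectly correlated inputs. Its proof drops the term $\mathbb E[\hat\mu_j(P_j+N_j)]$, in the notation used there. Restoring this term changes $\frac12+\frac1{2\pi}$ into $\frac12-\frac1{2\pi}$.

We now turn to trained networks. For vectors, we use the **normalized** inner product $\langle v,w\rangle=\frac1d\sum_jv_jw_j$ and its norm $\|v\|$. Absolute values, the ReLU $v_+$ and the product $v\circ w$ act entrywise. The standard normal distribution function is $\Phi$.

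The input $a^0=x^0\in\mathbb R^d$ has an arbitrary law $\mu$, which may be the empirical law of the training set. For $1\le n\le N$,

$$x^n=S^nW^{n-1}a^{n-1}+b^n,\qquad a^n=(x^n)_+,\qquad W^{n-1}=G^{n-1}+\Delta^{n-1}.$$

The initial matrices $G^n$ have independent $N(0,1/d)$ entries, and $\Delta^n$ is the change made by training. The diagonal matrix $S^n$ and the vector $b^n$ represent BN. If neuron $j$ has statistics $\hat\mu_j,\hat\sigma_j$ and parameters $\gamma_j,\beta_j$, then $S_{jj}=\gamma_j/\hat\sigma_j$ and $b_j=\beta_j-S_{jj}\hat\mu_j$.

The output is $\langle u,a^N\rangle$ with $\|u\|=1$. As in [12], the statistics are held fixed during backpropagation. The gradient $g^n$ with respect to $a^n$ is then given by

$$g^N=u,\qquad g^{n-1}=(W^{n-1})^\top S^nD^ng^n,\qquad D^n=\operatorname{diag}(\mathbf 1\{x^n>0\}).$$

A loss multiplies every $g^n$ by the same scalar. Thus $\|g^m\|^2$ is the amplification of the actual loss gradient between layers $N$ and $m$.

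Fix an integer $K$, and let $P^n$ project onto $K$ leading eigenvectors of $\mathbb E_\mu[x^n(x^n)^\top]$, with $P^n=I$ if $K\ge d$. When $\gamma=1$ and $\beta=0$, this matrix is the correlation matrix of the activations. The **correlated share** of an input at layer $n$ is

$$\kappa^n=\|P^nx^n\|^2/\|x^n\|^2.$$

Put $\kappa_*=2/(\pi+2)$. For $0\le\kappa<1$, define

$$\Lambda(\kappa)=\left(1-\frac{2-\pi t^2}{4\pi\,\Phi(\pm t)}\right)^{-1},\qquad t=\sqrt{\frac{\kappa}{1-\kappa}},$$

with the sign $+$ if $\kappa\le\kappa_*$ and $-$ otherwise. This function is positive, continuous and strictly decreasing, with

$$\Lambda(0)=\frac{\pi}{\pi-1},\qquad\Lambda(\kappa_*)=1.$$

It comes from the following estimate for a ReLU whose input has a shared part $s$ and a fresh part $\nu\circ\xi$.

**Proposition 2.2.** *Let $x=s+\nu\circ\xi$, where $s$ and $\nu\ne0$ are fixed, $\nu_j\ge0$, and $\xi$ is standard Gaussian. Put*

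$$A=\frac1d\sum_j\nu_j^2\,\mathbb P(x_j>0),\qquad T=\mathbb E\Big\|x_+-\frac s2-\frac{\nu}{\sqrt{2\pi}}\Big\|^2,\qquad t=\frac{\|s\|}{\|\nu\|}.$$

*Then*

$$A-T\ge\frac{\|\nu\|^2}{2\pi}-\frac{\|s\|^2}{4},\qquad \Phi(-t)\le\frac A{\|\nu\|^2}\le\Phi(t),\qquad A\ge\Lambda\Big(\frac{t^2}{1+t^2}\Big)T.$$

*Proof.* See Appendix A.2.

The quantity $A$ governs the backward signal, while $T$ bounds the fresh forward signal. ReLU turns at least $\|\nu\|^2/2\pi$ of fresh energy into a mean, and it turns at most $\|s\|^2/4$ of shared energy into fresh energy. If the first amount is larger, keeping the forward signal alive must amplify the gradient. The two amounts are equal at the share $\kappa_*$.

The main theorem uses three definitions.

- A network is **$M$-bounded** if $\|\Delta^n\|_{\rm op}$, $\|S^n\|_{\rm op}$, $\|b^n\|$ and $(\mathbb E_\mu\|x^n\|^2)^{1/2}$ are at most $M$ in every layer.
- A readout $u$ is **$\delta$-spread** if $\|u\|=1$ and at most $\delta d$ entries satisfy $|u_j|<\delta$. Sign vectors and typical normalized Gaussian vectors qualify.
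- An input is **$m$-regular** if $\|x^n\|\le M$ for $0\le n\le N$ and $\|(I-P^n)x^n\|\ge1/M$ for $m<n\le N$.

**Theorem 2.3.** *Let $M\ge2$ and $0<\delta\le1/(100M^6)$. There are $C,c>0$, depending only on $M$ and $\delta$, with the following property. Fix $\mu$, integers $d,N,r\ge1$, and $K\ge CrN^4$. With probability at least $1-e^{-d/4}$ over the initialization,*

$$\mu\Big\{x^0\text{ is $m$-regular and }\ \|g^m\|^2<c\prod_{n=m+1}^N\big[(1-\delta)\Lambda(\kappa^n)\big]\Big\}\le\delta\tag{1}$$

*holds simultaneously for all $0\le m<N$, all $\delta$-spread readouts, and all $M$-bounded networks in which each $\Delta^n$ has at most $r$ singular values above $e^{-CN}$.*

*Proof.* See Appendix A.3.

If all shares are at most $\kappa<\kappa_*$ and $\delta$ is small, the product in (1) grows exponentially. The theorem also gives a bound in terms of the average correlation, which is the statistic measured in [12].

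**Corollary 2.4.** *Take $K=\lceil CrN^4\rceil$ in Theorem 2.3, and consider a network and readout covered by it in which every $x^n_j$, $n\ge1$, has mean $0$ and variance $1$. There is $c''=c''(M,\delta)>0$ with the following property. If*

$$\frac1{d^2}\sum_{i,j}|\operatorname{Corr}(x_i^n,x_j^n)|\le\frac{c''}{rN^6}\qquad(m<n\le N),$$

*then, outside a set of measure $2\delta$, every input with $2/M\le\|x^n\|\le M$ for all $n$ satisfies*

$$\|g^m\|^2\ge c\Big((1-2\delta)\frac{\pi}{\pi-1}\Big)^{N-m}.$$

*Proof.* See Appendix A.4.

For these inputs, lowering the initial rate therefore requires an average correlation that does not vanish with the width. The next theorem shows that $\kappa_*$ cannot be raised.

**Theorem 2.5.** *For every $\kappa\in(\kappa_*,1)$ there is $M=M(\kappa)$ such that, for every $N$ and $\delta>0$, the following holds for arbitrarily large $r$, with $K=\lfloor r^{1.1}\rfloor$. Along a sequence $d\to\infty$, there are finite data sets drawn independently of the initialization and BN networks with updates of rank at most $r$, such that with probability tending to one:*

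1. *The network is $M$-bounded, and $\|\gamma^n-\mathbf 1\|,\|\beta^n\|\le\delta$ in every layer.*
2. *All but a fraction $\delta$ of the inputs are $0$-regular and have $\kappa^n\le\kappa$ for $1\le n\le N$.*
3. *For any readout prescribed in advance, $\|g^n\|\le M$ for all inputs and layers. For a suitable readout with entries $\pm1$, also $\|g^n\|\ge1/2$.*

*Proof.* See Section 4 and Appendix A.5.

Since $M$ is independent of $N$ and $r^{1.1}\ge CrN^4$ for large $r$, these networks lie within the scope of Theorem 2.3.

**Remark 2.6.** Theorem 2.3 places no condition on the optimizer. It covers bounded low-rank adaptation [7], run for any length of time. For SGD, the rank of the update is at most the number of examples processed, also with momentum, warm-up or layer-wise learning rates. Full-rank updates are covered by taking $r\ge e^{2CN}\max_n\|\Delta^n\|_F^2$. At fixed depth, every bounded update with $\|\Delta^n\|_F=o(\|G^n\|_F)$ is therefore covered with $K=o(d)$.

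The theorem also accounts for the other causes considered in [12], apart from changes of width.

- **Pseudo-linearity.** A shift of the activations is a rank-one component of their second moment, so a substantial shift is counted in $\kappa^n$.
- **Weight magnitudes.** The scales of the layers telescope in the proof and do not enter $\Lambda$.
- **Other dependencies.** The bound is uniform over the updates, so it allows any dependence that they create.

### 2.1 Why Training Cannot Evade the Bound

Pass $k$ inputs through a network with fixed updates, one after another. Each input probes the initial weights in directions that the earlier inputs have not used. Its fresh part follows Proposition 2.2, except with probability exponentially small in $d$. The probability that all $k$ inputs are exceptional is therefore exponentially small in $kd$.

At the required precision, there are only $\exp(O(rdN^2))$ choices of updates. For $k\gg rN^2$, none of them makes all $k$ inputs exceptional. Finally, the earlier inputs use far fewer than $K$ directions. The part of a new input that lies in those directions is therefore essentially bounded by its correlated share.

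## 3 Previous Analyses

Philipp et al. [13] documented the explosion and related it to pseudo-linearity. Yang et al. [20] computed its rate at a symmetric mean-field fixed point and observed that gradient scales equilibrate after training begins.

Luther and Seung [10] explained the explosion as the cost of preventing the decay of sample variance. Labatie [9] expressed the contribution of ReLU through the means of the positive and negative parts of its input. These two analyses are the closest precursors of Proposition 2.2. Both concern random weights, and the shared component in both is the mean over the data.

Other results treat particular weights. Meterez et al. [11] obtain bounded gradients with orthogonal weights and linear activations. Soleymani et al. [15] construct normalized networks with exponentially large Lipschitz constants. Theorem 2.3 concerns typical inputs and every network in a class.

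Allen-Zhu et al. [1] control unnormalized ReLU networks uniformly over perturbations of small operator norm, and we borrow their union bound over sparse gate changes. Our updates can have operator norm of order one and can change the features completely. Tensor programs [18, 19] give infinite-width limits for a fixed computation, including a fixed number of training steps. They rest on the Gaussian conditioning method of [4, 5]. We use the same method, with error probabilities small enough to cover all updates at once.

## 4 Offsetting the Explosion

The networks of Theorem 2.5 make Proposition 2.2 nearly tight. They follow three principles.

- **Mirror the neurons.** The shared signal $s$ can then be recovered linearly after ReLU, as in the looks-linear initialization [2].
- **Make $s$ sparse.** Most gates then see only centered noise.
- **Make $|s|$ spectrally diffuse, although $s$ has low rank.** The term $|s|/2$ created by ReLU then replenishes the uncorrelated signal.

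The last principle uses the fact that removing signs can spread out the spectrum of a matrix; compare Simon [14]. Let $H$ be the $4\times4$ Sylvester–Hadamard matrix, and put

$$B=\begin{pmatrix}I&H/2\\H/2&I\end{pmatrix},\qquad \Xi=(2B)^{\otimes q}.$$

The matrix $\Xi$ has rank $4^q$. Each of its rows and columns has mean square $1$ and mean absolute value $(3/4)^q$.

Fix $\kappa_0\in(0,1)$ and the scalar $\nu=\sqrt{1-\kappa_0}$. Divide the neurons into $2\cdot8^q$ equal groups, labeled by a sign $\sigma$ and a row $i$. There are $2\cdot8^q$ equally likely inputs $y$, labeled by a sign $\sigma'$ and a column $i'$. For a neuron $j$ in group $(\sigma,i)$, set

$$s_j(y)=\sigma\sigma'\sqrt{\kappa_0}\,\Xi_{ii'},\qquad x^0(y)=\big(s(y)+\nu\xi^0(y)\big)_+,$$

where the $\xi^0(y)$ are independent standard Gaussian vectors.

Let $U$ be the span of the $s(y)$. Let $P_U$ and $P_0$ project onto $U$ and $U\oplus\mathbb R\mathbf 1$. With $Z\sim N(0,1)$, define

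$$\bar a=\frac1{2d}\sum_j\mathbb E|s_j(y)+\nu Z|,\qquad\tau=\frac12-\frac{\kappa_0}4-\bar a^2,\qquad\lambda=\frac{\nu}{\sqrt\tau}.$$

These numbers do not depend on $y$ or $d$. The network is

$$W^n=G^n(I-P_0)+\frac2\lambda P_U,\qquad S^n=\lambda I,\qquad b^n=0.\tag{2}$$

Its updates have rank at most $r=4^q+1$. It is a BN network in which $\beta_j$ and $\gamma_j$ are the mean and standard deviation of $x_j$ over the data.

Appendix A.5 shows that, for a readout in $U$, $\|g^n\|^2\to1+\Gamma+\dots+\Gamma^{N-n}$ as $d\to\infty$, where

$$\Gamma=\frac{\lambda^2}2\ \xrightarrow{\ q\to\infty\ }\ \frac{1-\kappa_0}{(1-\kappa_0)(1-1/\pi)+\kappa_0/2}.\tag{3}$$

This limit is below $1$ exactly when $\kappa_0>\kappa_*$. It tends to $\pi/(\pi-1)$ as $\kappa_0\to0$, so $\Lambda(0)$ is also optimal.

## 5 Discussion

We have shown that, in wide networks with approximately low-rank updates, correlation is necessary to offset gradient explosion, and that the critical share is $2/(\pi+2)$. Above this share a stable flow is possible but not automatic. We do not prove that gradient descent finds one.

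The result concerns fully connected layers with fixed BN statistics, and the threshold applies to the shares of individual inputs. Sharpness is established for $CrN^4\le K\le r^{1.1}$, and a much larger $K$ might have a higher threshold. We have not optimized the power $N^4$, the constants, or the values of $\Lambda$ away from $0$ and $\kappa_*$. The widths required by the proof exceed those used in practice.

## References

[1] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

[2] D. Balduzzi et al. The shattered gradients problem: If resnets are the answer, then what is the question? ICML, 2017.

[3] R. B. Bapat, V. S. Sunder. On majorization and Schur products. *Linear Algebra Appl.* 72, 1985.

[4] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57, 2011.

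[5] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[6] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.

[7] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[8] S. Ioffe, C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. ICML, 2015.

[9] A. Labatie. Characterizing well-behaved vs. pathological deep neural networks. ICML, 2019.

[10] K. Luther, H. S. Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942.

[11] A. Meterez et al. Towards training without depth limits: Batch normalization without gradient explosion. ICLR, 2024.

[12] I. Paik, J. Choi. The disharmony between BN and ReLU causes gradient explosion, but is offset by the correlation between activations. arXiv:2304.11692.

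[13] G. Philipp, D. Song, J. Carbonell. The exploding gradient problem demystified. arXiv:1712.05577.

[14] B. Simon. Pointwise domination of matrices and comparison of $\mathcal I_p$ norms. *Pacific J. Math.* 97, 1981.

[15] A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, P. Jaillet. On Lipschitz explosion in deep neural networks with normalization. arXiv:2611.08775.

[16] T. Tao, V. Vu. On random ±1 matrices: Singularity and determinant. *Random Structures Algorithms* 28, 2006.

[17] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

[18] G. Yang. Tensor programs III: Neural matrix laws. arXiv:2009.10685.

[19] G. Yang, E. Hu. Tensor programs IV: Feature learning in infinite-width neural networks. ICML, 2021.

[20] G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. Schoenholz. A mean field theory of batch normalization. ICLR, 2019.

## A Appendix

### A.1 Proof of Proposition 2.1

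Let $R$ be the correlation matrix of $x_+$. For a weight row $w$, put $z_i=w_i\sqrt{\operatorname{Var}(x_i)}$. The variance of that neuron before standardization is $\frac{\pi-1}{2\pi}z^\top Rz$, and each input gate is open with probability $1/2$.

The ratio in the proposition is therefore an average over the rows, with weights proportional to $\operatorname{Var}(g'_j)$, of

$$\frac{\pi}{\pi-1}\cdot\frac{z^\top z}{z^\top Rz}.$$

Averaging over the independent signs of the $z_i$ gives $\mathbb E[z^\top Rz/z^\top z]=1$. Jensen's inequality completes the proof. ∎

### A.2 Proof of Proposition 2.2

Consider one coordinate and omit its index. Put $p=\mathbb P(x>0)$. We have $x_+-s/2=(\nu\xi+|x|)/2$, and Gaussian integration by parts gives $\mathbb E[\xi|x|]=\nu(2p-1)$. Hence

$$\mathbb E\Big(x_+-\frac s2\Big)^2=\nu^2p+\frac{s^2}4,\qquad\mathbb E\Big(x_+-\frac s2\Big)=\frac{\mathbb E|x|}2\ge\frac{\nu}{\sqrt{2\pi}}.$$

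It follows that

$$\mathbb E\Big(x_+-\frac s2-\frac\nu{\sqrt{2\pi}}\Big)^2\le\nu^2p+\frac{s^2}4-\frac{\nu^2}{2\pi}.$$

Averaging over coordinates proves the first claim.

The function $y\mapsto\Phi(\sqrt y)$ is increasing and concave. Apply Jensen's inequality to the numbers $s_j^2/\nu_j^2$ with $\nu_j>0$, using weights proportional to $\nu_j^2$. This gives $A\le\Phi(t)\|\nu\|^2$. Replacing $s$ by $-s$ gives the lower bound.

Finally,

$$\frac TA\le1-\frac{2-\pi t^2}{4\pi}\cdot\frac{\|\nu\|^2}{A}.$$

Use the upper bound on $A$ when $\pi t^2\le2$, and the lower bound otherwise. ∎

### A.3 Proof of Theorem 2.3

We may assume $K<d$, since otherwise no input is regular. Fix $m$.

We choose constants in the order $\varepsilon,c_0,h,\ell,C_1,C$. The first three are small and the last three are large. Each depends only on $M$, $\delta$ and its predecessors, and $C_1$ is an integer. The symbols $C',c'$ denote positive constants that may change from line to line. They depend on $M$ and $\delta$ but on none of these six choices. Put

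$$k=C_1rN^2,\qquad\theta=e^{-\ell N}.$$

Since $d>CrN^4$, the final choice of $C$ makes $d$ as large, and $Nk/d$ as small, as we need.

We use the following standard concentration inequality [6]. Let $f\ge0$ be $L$-Lipschitz for $\|\cdot\|$. Suppose that $\xi$ is standard Gaussian, or that $f$ is convex and $\xi$ has independent $\{0,1\}$-valued entries. Then, for an absolute constant $C_0$,

$$\mathbb P\Big(\big|f(\xi)-\sqrt{\mathbb Ef(\xi)^2}\big|>v\Big)\le C_0\exp\Big(-\frac{dv^2}{C_0L^2}\Big).\tag{4}$$

**Step 1: A finite family of candidates.** Consider all tuples $((L^n),(S^n),(b^n),u)$ in which $L^n$ has rank at most $r$, $S^n$ is diagonal, $u$ is $\delta$-spread, and $\|L^n\|_{\rm op},\|S^n\|_{\rm op},\|b^n\|\le M$.

Factor each $L^n$ into two $d\times r$ matrices and apply the volume bound for nets of norm balls [17]. This gives a family $\mathcal N$ of such tuples that approximates every tuple within $\theta^5$ in each component, with

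$$\log|\mathcal N|\le C'\ell rdN^2.\tag{5}$$

In Steps 2 and 3, fix a candidate in $\mathcal N$. Mark its quantities with tildes, so that its weights are $G^n+\tilde L^n$. Feed it inputs $X_1,\dots,X_k$ drawn from $\mu$, independently of each other and of $G$. The subscript $i$ refers to the input $X_i$.

**Step 2: The forward pass.** For $1\le i\le k+1$, let $V_i^0=\operatorname{span}\{X_{i'}:i'<i\}$ and

$$V_i^n=\tilde S^nG^{n-1}V_i^{n-1}+\operatorname{range}(\tilde S^n\tilde L^{n-1})+\operatorname{span}\{\tilde b^n,|\tilde S^n|\mathbf 1\}+\operatorname{span}\{\tilde a^n_{i'}:i'<i\}.$$

These spaces increase with $i$ and have dimension at most $(N+1)(k+r+2)\le8Nk$. The space $V_i^n$ does not depend on $X_i,\dots,X_k$. Let $\Pi_i^n$ project onto it, and put

$$\tau_i^n=\|(I-\Pi_i^n)\tilde a_i^n\|^2.$$

Reveal the inputs first. Then, for $n=1,\dots,N$, reveal $G^{n-1}$ successively on $V_1^{n-1}\subset\dots\subset V_{k+1}^{n-1}$. These spaces are determined by what was revealed in earlier layers. Call the passage from $V_i^{n-1}$ to $V_{i+1}^{n-1}$ *forward stage $(n,i)$*.

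This stage determines $\tilde x_i^n$. Split $\tilde a_i^{n-1}$ into its components along and orthogonal to $V_i^{n-1}$. Conditionally on the past, we obtain

$$\tilde x_i^n=s+\nu\circ\xi,\qquad\nu=\sqrt{\tau_i^{n-1}}\,|\tilde S^n|\mathbf 1,$$

where $\xi$ is standard Gaussian and

$$s=\tilde S^n(G^{n-1}\Pi_i^{n-1}+\tilde L^{n-1})\tilde a_i^{n-1}+\tilde b^n.$$

The space $V_i^n$ and the vectors $s,\nu\in V_i^n$ are known before the stage.

Define $A$ and $T$ as in Proposition 2.2. Say that the stage *fails* if $\tau_i^{n-1}\le4M^2$ and one of the following inequalities is false:

$$\|\nu\circ\xi\|\le\|\nu\|+\varepsilon,\qquad\|\Pi_i^n(\nu\circ\xi)\|\le\varepsilon,\tag{6}$$

$$\sqrt{\tau_i^n}\le\sqrt T+\varepsilon,\qquad\frac1d\sum_j\nu_j^2\mathbf 1\{\tilde x^n_{i,j}>\varepsilon\}\ge A-2M^2\varepsilon.\tag{7}$$

When $\tau_i^{n-1}\le4M^2$, we have $\nu_j\le2M^2$. The first three inequalities then hold with exponentially high probability by (4). For the second, use $\mathbb E\|\Pi_i^n(\nu\circ\xi)\|^2\le32M^4Nk/d$. For the third, use $s/2+\nu/\sqrt{2\pi}\in V_i^n$. The sum in the fourth has mean at least $A-M^2\varepsilon$, so Hoeffding's inequality applies.

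**Step 3: The backward pass.** Fix a set $F\subset[k]\times\{m+1,\dots,N\}\times[d]$. Let $\tilde D_i^n$ contain the gates of the candidate, reversed at the positions in $F$. Define

$$\tilde g_i^N=\tilde u,\qquad y_i^n=\tilde S^n\tilde D_i^n\tilde g_i^n,\qquad\tilde g_i^{n-1}=(G^{n-1}+\tilde L^{n-1})^\top y_i^n,$$

$$Y_i^n=\operatorname{span}\{y^n_{i'}:i'<i\},\qquad\omega_i^n=\operatorname{dist}(y_i^n,Y_i^n),\qquad\Gamma_i^n=\|\tilde S^n\tilde D_i^n\mathbf 1\|^2.$$

*The last layer.* We also declare forward stage $(N,i)$ to fail if

$$\tau_i^{N-1}\le4M^2,\qquad\|\nu\|\ge\frac1{2M},\qquad\|s\|\le2M,\qquad\omega_i^N<c_1,$$

where $c_1=c_1(M,\delta)>0$ is small. We bound the probability of this event by a distance-to-subspace argument, as in [16].

Assume the first three conditions, which are known before the stage. The coordinates with $\nu_j<\|\nu\|/2$ contribute at most a quarter of $\|\nu\|^2$. So do those with $|s_j|>8M^2\nu_j$. Since $\nu_j\le2M^2$, at least $d/(32M^6)$ coordinates remain. Removing those with $|\tilde u_j|\notin[\delta,10M^3]$ leaves a set $J$ with $|J|\ge d/(100M^6)$.

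On $J$, the gates are conditionally independent with variance at least $c'$, and $c'\le|\tilde S^N_{jj}\tilde u_j|\le C'$. Restrict $y_i^N$ and the known space $Y_i^N$ to $J$. Their distance is at most $\omega_i^N$. It is a convex $C'$-Lipschitz function of the gates, with second moment at least $c'(|J|-k)/d$. By (4), it exceeds $c_1$ with exponentially high probability.

*The other layers.* Put $\Pi^n=\Pi^n_{k+1}$. The forward pass has revealed only the matrices $G^n\Pi^n$. Conditionally on it, we may write

$$G^n=G^n\Pi^n+\bar G^n(I-\Pi^n),$$

where the $\bar G^n$ are independent fresh Gaussian matrices.

For $n=N-1,\dots,m$ and then $i=1,\dots,k$, *backward stage $(n,i)$* reveals $(\bar G^n)^\top y_i^{n+1}$. Conditionally on the past,

$$\tilde g_i^n=p+\omega_i^{n+1}(I-\Pi^n)\zeta,$$

where $p$ is known and $\zeta$ is standard Gaussian. Say that this stage fails if the applicable inequality below is false:

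$$\omega_i^n\ge\big(\sqrt{\Gamma_i^n}-\varepsilon\big)\omega_i^{n+1}\quad(n>m),\qquad\|\tilde g_i^m\|\ge\tfrac12\omega_i^{m+1}\quad(n=m).\tag{8}$$

Both are trivial if $\omega_i^{n+1}=0$. Otherwise, for $n>m$, let $Q$ project onto the known space $Y_i^n$. The ratio $\omega_i^n/\omega_i^{n+1}$ is $M$-Lipschitz in $\zeta$. Whatever $p$ is, its second moment is at least

$$\frac1d\big\|(I-Q)\tilde S^n\tilde D_i^n(I-\Pi^n)\big\|_F^2\ge\Gamma_i^n-\frac{9M^2Nk}d.$$

Thus (4) applies. The case $n=m$ is the same, with $Q=0$ and the identity in place of $\tilde S^n\tilde D_i^n$.

We can now choose $c_0\in(0,1)$ so that every forward or backward stage fails with conditional probability at most $e^{-c_0d}$. Each input has at most $2N$ stages, and all stages belong to one filtration. Therefore

$$\mathbb P(\text{every input has a failed stage})\le(2N)^ke^{-c_0kd}.\tag{9}$$

**Step 4: A union bound.** Put $z=hkd/N$. The number of sets $F$ with $|F|\le z$ is at most $(eN^2/h)^z$. For small $h$, this is at most $e^{c_0kd/4}$.

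Call a position $(i,n,j)$ *close* if $\nu_j\ge\theta$ at stage $(n,i)$ and $|\tilde x^n_{i,j}|\le\theta^2$. Within a stage, these events are conditionally independent and have probability at most $\theta$. For large $\ell$,

$$\mathbb P(\text{at least $z/2$ positions are close})\le(2eN^2\theta/h)^{z/2}\le e^{-kd}.\tag{10}$$

Let $\mathcal E$ be the event that, for some candidate, either the event in (10) occurs or the event in (9) occurs for some $|F|\le z$. By (5), a large $C_1$ ensures $|\mathcal N|\le e^{c_0kd/4}$. For large $C_1$ and $C$, we obtain

$$(2/\delta)^k\,\mathbb P_{G,X}(\mathcal E)\le2e^{-c_0kd/4}\le e^{-d}.\tag{11}$$

**Step 5: A violation of (1) forces $\mathcal E$.** Fix $G$ with $\|G^n\|_{\rm op}\le3$ for all $n$. Suppose that some permitted network and readout violate (1), where $c$ is specified below. We claim that

$$\mathbb P_X(\mathcal E\mid G)\ge(\delta/2)^k.\tag{12}$$

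Truncate each $\Delta^n$ to rank $r$. For $C\ge5\ell$, this changes it by at most $\theta^5$ in operator norm. Choose a candidate within $\theta^5$ of the resulting tuple.

*Choosing the inputs.* The matrix $\frac1d\mathbb E_\mu[x^n(x^n)^\top]$ has trace at most $M^2$. Its eigenvalues outside the range of $P^n$ are therefore at most $M^2/K$. Since $V_i^n$ does not depend on $X_i$,

$$\mathbb E\big[\|\Pi_i^n(I-P^n)x_i^n\|^2\,\big|\,X_1,\dots,X_{i-1}\big]\le8NkM^2/K.$$

Apply Markov's inequality and use $K\ge CrN^4$. With conditional probability at least $1-\delta/2$,

$$\|\Pi_i^nx_i^n\|\le\|P^nx_i^n\|+\varepsilon\qquad(m<n\le N).\tag{13}$$

Hence, with probability at least $(\delta/2)^k$, every $X_i$ satisfies (13) and belongs to the set in (1). It suffices to show that $\mathcal E$ occurs for all such inputs. Suppose that it does not.

*Choosing the gates.* The layers are $C'$-Lipschitz and $\|x_i^n\|\le M$. For large $\ell$, it follows that

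$$\|x_i^n-\tilde x_i^n\|\le(C')^N\theta^5\le\theta^4.\tag{14}$$

In particular, every $\tau_i^n$ is at most $4M^2$.

Let $F$ consist of the positions where $\nu_j\ge\theta$ and the true gate differs from the candidate's gate. Such a position is either close or satisfies $|x^n_{i,j}-\tilde x^n_{i,j}|>\theta^2$. By (14),

$$|F|\le z/2+kNd\theta^4\le z.$$

Since $\mathcal E$ does not occur, some input has no failed stage for this $F$. Fix that input and omit its index.

*One layer.* Let $m<n\le N$, and write $\Pi$ for the projection in (13). By (6),

$$\|s\|\le\|\Pi\tilde x^n\|+\varepsilon,\qquad\|\nu\|\ge\|(I-\Pi)\tilde x^n\|-\varepsilon.$$

Combining these with (13), (14), Pythagoras' theorem and regularity gives

$$\|s\|\le\|P^nx^n\|+C'\varepsilon,\qquad\|\nu\|\ge\|(I-P^n)x^n\|-C'\varepsilon.$$

For small $\varepsilon$, we conclude that

$$\|s\|\le2M,\qquad\|\nu\|\ge\frac1{2M},\qquad\tau^{n-1}\ge\frac1{4M^4},\qquad\frac{\|s\|}{\|\nu\|}\le\sqrt{\frac{\kappa^n}{1-\kappa^n}}+C'\varepsilon.\tag{15}$$

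As a function of $t$, $\Lambda$ is decreasing, positive and Lipschitz on $[0,4M^2]$. Proposition 2.2 therefore yields

$$A\ge c',\qquad A\ge(1-C'\varepsilon)\Lambda(\kappa^n)T.$$

By (14), the gate $\tilde D^n_{jj}$ is open at all but $\theta^8d/\varepsilon^2\le\varepsilon d$ of the coordinates with $\tilde x_j^n>\varepsilon$. Thus (7) gives

$$\tau^{n-1}\Gamma^n\ge(1-C'\varepsilon)A,\qquad\Lambda(\kappa^n)\tau^n\le(1+C'\varepsilon)A.$$

In particular, $\Gamma^n\ge c'$. Combining these inequalities with (8), and taking $\varepsilon$ small, we obtain

$$\tau^{n-1}(\omega^n)^2\ge(1-\delta)\Lambda(\kappa^n)\,\tau^n(\omega^{n+1})^2\qquad(m<n<N).\tag{16}$$

*All layers.* Iterate (16). At the last layer, $\omega^N\ge c_1$ and $\tau^{N-1}\ge1/(4M^4)$. At layer $m$, we have $\tau^m\le4M^2$ and $\|\tilde g^m\|\ge\omega^{m+1}/2$. Since $\Lambda\le2$,

$$\|\tilde g^m\|^2\ge4c\prod_{n=m+1}^N\big[(1-\delta)\Lambda(\kappa^n)\big],\qquad c:=\frac{c_1^2}{512M^6}.\tag{17}$$

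The matrices $\tilde D^n$ and $D^n$ differ only where $\nu_j<\theta$. At those coordinates, $|\tilde S^n_{jj}|\le2M^2\theta$ by (15). Hence $\|\tilde S^n\tilde D^n-S^nD^n\|_{\rm op}\le C'\theta$, and

$$\|g^m-\tilde g^m\|\le(C')^N\theta.$$

By regularity, the right side of (17) is at least $(c')^N$. For large $\ell$, the error is therefore at most $\|\tilde g^m\|/2$. The input then does not belong to the set in (1), a contradiction. This proves (12).

**Step 6: Conclusion.** By (11) and Markov's inequality, the initializations satisfying (12) have probability at most $e^{-d}$. Also, $\mathbb P(\|G^n\|_{\rm op}>3)\le2e^{-d/2}$ by Gaussian concentration and $\mathbb E\|G^n\|_{\rm op}\le2$ [17]. A union bound over $m$ and $n$ gives a total failure probability of at most $Ne^{-d}+2Ne^{-d/2}\le e^{-d/4}$. ∎

### A.4 Proof of Corollary 2.4

Let $R^n$ be the correlation matrix at layer $n>m$. Its entries lie in $[-1,1]$, so Cauchy–Schwarz gives

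$$\mathbb E_\mu\|P^nx^n\|^2\le\frac{\sqrt K\,\|R^n\|_F}{d}\le\sqrt{\frac{Kc''}{rN^6}}\le\frac{\sqrt{2Cc''}}N.$$

Choose $\kappa_1\in(0,1)$ with $\Lambda(\kappa_1)\ge(1-\delta)\Lambda(0)$. For small $c''$, Markov's inequality shows that $\|P^nx^n\|^2\le\kappa_1/M^2$ for all $n>m$, outside a set of measure $\delta$. An input with this property and the stated norm bounds is $m$-regular and has $\kappa^n\le\kappa_1$. Apply (1). ∎

### A.5 Proof of Theorem 2.5

We analyze network (2), at first for any $\kappa_0\in(0,1)$. The symbol $o(1)$ denotes convergence to zero in probability as $d\to\infty$, with $q$ and $N$ fixed. For vectors it refers to $\|\cdot\|$.

**Step 1: The forward pass.** We claim that, for $n\ge1$,

$$x^n(y)=s(y)+\nu\xi^n(y)+o(1),\tag{18}$$

where the rows $(\xi^n_j(y))_y$ are i.i.d. centered Gaussian with a deterministic covariance $C_n$ of unit diagonal. Put $C_0=I$.

Suppose that $a^n=(s+\nu\xi^n)_++o(1)$, as holds for $n=0$. The average of $a^n$ over a group tends to $s_j/2+\mathbb E|s_j+\nu Z|/2$. Vectors in $U$ are constant on groups and odd in the group sign, while the second term is even. Hence

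$$P_Ua^n=\frac s2+o(1),\qquad w^n:=(I-P_0)a^n=a^n-\frac s2-\bar a\mathbf 1+o(1).$$

Sign symmetry gives $\|a^n\|^2\to1/2$, so $\|w^n\|^2\to\tau$. By the law of large numbers, the Gram matrix of the $w^n(y)$ has a deterministic limit, which we call $\tau C_{n+1}$. Since $x^{n+1}=\lambda G^nw^n+2P_Ua^n$ and $G^n$ is independent of $w^n$, claim (18) follows for $n+1$.

As $q\to\infty$, the mean absolute value of $s$ tends to zero. With $v=\frac12-\frac1{2\pi}$, this gives

$$\bar a\to\frac\nu{\sqrt{2\pi}},\qquad\tau\to\nu^2v+\frac{\kappa_0}4,\tag{19}$$

which proves (3).

**Step 2: The correlated share.** For a family of vectors $f(y)$, define

$$\|f\|_{(K)}=\max_Q\big(\mathbb E_y\|Qf(y)\|^2\big)^{1/2},$$

where $Q$ ranges over orthogonal projections of rank $K$. This is a norm, and applying a fixed projection does not increase it. Its square is the sum of the $K$ largest eigenvalues of the Gram matrix, divided by the number of inputs.

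Let $\chi_n=\lim_{d\to\infty}\|\xi^n\|_{(K)}$. We show that $\sup_n\chi_n\to0$ as $q\to\infty$. Initially, $\chi_0^2=K/(2\cdot8^q)\to0$.

The eigenvalues of the entrywise absolute value $|B|$ are $3$, $-1$, and $1$ with multiplicity six. The normalized Gram eigenvalues of $|s|$ are therefore $\kappa_0$ times the probabilities of the $q$-fold product of the distribution

$$\tfrac1{16}(9,1,1,1,1,1,1,1).$$

The entropy of this distribution is $1.5366\ldots$, whereas $1.1\log4=1.5249\ldots$. By the weak law of large numbers, the outcomes of probability above $e^{-1.53q}$ have total mass tending to zero. Any $K$ other outcomes have mass at most $Ke^{-1.53q}\to0$. Thus

$$\big\||s|\big\|_{(K)}\to0.\tag{20}$$

Next, a Schur product with a correlation matrix $R$ cannot increase the sum of the $K$ largest eigenvalues of a positive semidefinite matrix $\Sigma$ [3]. Indeed, $\operatorname{tr}(Q(R\circ\Sigma))=\operatorname{tr}((Q\circ R)\Sigma)$, and $Q\circ R$ lies between $0$ and $I$ and has trace $K$.

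By the Hermite expansion, the limiting Gram matrix of $(\xi^n)_+-\mathbf 1/\sqrt{2\pi}$ is $\sum_{p\ge1}v_pC_n^{\circ p}$, where $v_p\ge0$ and $\sum_pv_p=v$. The limiting $(K)$-norm of this family is therefore at most $\sqrt v\,\chi_n$.

Write $(s+\nu\xi^n)_+=s_++\nu(\xi^n)_++e$. Then $e_j^2\le|s_j||\xi^n_j|$, so $\|e\|^2\le(3/4)^q+o(1)$. Moreover,

$$w^n=(I-P_0)\Big[\frac{|s|}2+\nu\Big((\xi^n)_+-\frac{\mathbf 1}{\sqrt{2\pi}}\Big)+e\Big]+o(1).$$

Taking $(K)$-norms gives

$$\sqrt\tau\,\chi_{n+1}\le\nu\sqrt v\,\chi_n+\tfrac12\big\||s|\big\|_{(K)}+(3/4)^{q/2}.$$

By (19), $\nu\sqrt{v/\tau}$ has a limit below one. Together with (20), this proves $\sup_n\chi_n\to0$.

Now $\|x^n(y)\|\to1$ for $n\ge1$, and $\|x^0(y)\|^2\to1/2$. Also,

$$\|P^nx^n(y)\|\le\sqrt{\kappa_0}+\|P^n\xi^n(y)\|+o(1),\qquad\mathbb E_y\|P^n\xi^n(y)\|^2\le\chi_n^2+o(1).$$

For any $\kappa\in(\kappa_0,1)$, Markov's inequality and a union bound over the $N$ layers prove statement 2, provided that $q$ is large and $M\ge2/\sqrt{1-\kappa}$.

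**Step 3: The BN parameters.** For every neuron, $\mathbb E_ys_j=0$ and $\mathbb E_ys_j^2=\kappa_0$. The matrix $C_n/(2\cdot8^q)$ has trace one and largest eigenvalue at most $\chi_n^2$. Hence each of

$$\mathbb E_y\xi_j^n,\qquad\mathbb E_y[s_j\xi_j^n],\qquad\mathbb E_y(\xi_j^n)^2-1$$

has second moment at most $2\chi_n^2$. By (18) and the law of large numbers over neurons, $\|\beta^n\|\le\delta$ and $\|\gamma^n-\mathbf 1\|\le\delta$ for large $q$, with probability tending to one.

Also, $\|\Delta^n\|_{\rm op}\le3+2/\lambda$ with probability tending to one. By (19), $\lambda$ has a positive finite limit that depends only on $\kappa_0$. This proves statement 1.

**Step 4: The gradient.** Fix an input and condition on its forward pass. Put $\hat w^n=w^n/\|w^n\|$. The only information revealed about $G^n$ is $G^n\hat w^n=\xi^{n+1}+o(1)$. Writing $D=D^{n+1}$, we have

$$g^n=\big(2P_U+\lambda(I-P_0)(G^n)^\top\big)Dg^{n+1}.$$

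Gaussian conditioning gives

$$g^n=p_n+\alpha_n\hat w^n+\omega_n\zeta^n+o(1).$$

Here $\zeta^n$ is standard Gaussian and independent of the forward pass, and

$$p_n=2P_UDg^{n+1},\qquad\alpha_n=\lambda\langle D\xi^{n+1},g^{n+1}\rangle,\qquad\omega_n=\lambda\|Dg^{n+1}\|.$$

The group averages of the gates tend to $\Phi(s_j/\nu)$, and these limits sum to one over two mirrored groups. The group averages of $D\xi^{n+1}$ tend to $\Phi'(s_j/\nu)$, which is even in the group sign. Together with sign symmetry, this gives

$$\|2P_UDP_U-P_U\|_{\rm op}\to0,\qquad\|P_UD\xi^{n+1}\|\to0,\qquad\|D\mathbf 1\|^2\to\tfrac12,\qquad\|D\xi^{n+1}\|^2\to\tfrac12.$$

For $n<N-1$, substitute the decomposition of $g^{n+1}$. Its Gaussian term has a vanishing projection onto $DU$ and onto $D\xi^{n+1}$. Up to $o(1)$, we obtain

$$|\alpha_n|\le\sqrt\Gamma\,|\alpha_{n+1}|,\qquad\|p_n-p_{n+1}\|\le2|\alpha_{n+1}|,\qquad\omega_n\le\sqrt\Gamma\,\omega_{n+1}+\lambda\big(\|p_{n+1}\|+|\alpha_{n+1}|\big).\tag{21}$$

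If $u\in U$, then $\alpha_{N-1}=o(1)$ and $p_{N-1}=u+o(1)$. By (21), the same holds in every layer. In this case $\omega_n^2=\Gamma\|g^{n+1}\|^2+o(1)$, so

$$\|g^n\|^2\to1+\Gamma+\dots+\Gamma^{N-n}.\tag{22}$$

Finally, take $\kappa_0=(\kappa_*+\kappa)/2$. By (3), $\Gamma$ is below one and bounded away from it for large $q$. For any prescribed readout, $\|p_{N-1}\|$, $|\alpha_{N-1}|$ and $\omega_{N-1}$ are at most $2+o(1)$. Summing the geometric series in (21) bounds every $\|g^n\|$ by a constant that depends only on $\kappa$. There are finitely many inputs, so the bound holds for all of them with probability tending to one.

The vector $h_0=(1,1,1,-1)$ satisfies $Hh_0=2h_0$. Thus $(h_0,h_0)^{\otimes q}$ lies in the range of $\Xi$. Multiplying by the group signs gives a vector $u\in U$ with entries $\pm1$. For this readout, (22) gives the lower bound in statement 3. ∎
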